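# The Ordinary Debiased Lasso in Generalized Linear Models with Hidden Confounding: Exact Bias and Generic Validity

Claude

*Autonomous unpublished manuscript*

## Abstract

Methods for high-dimensional regression with hidden confounders start from the premise that the ordinary debiased lasso is invalid. We determine when this premise holds, in generalized linear models whose covariates follow a factor model with independent noise. The studentized estimator is asymptotically normal with unit variance, and its mean is determined by a finite system of equations. When the loadings are drawn from any bounded distribution of full rank, this mean vanishes, and the estimator is as efficient as if the confounders were observed. It suffices that they affect $n^{1/2+\epsilon}$ of the covariates. Coverage can nevertheless tend to zero when slightly fewer than $\sqrt n$ loadings stand above the rest. For every bounded pervasive loading matrix, such failures are confined to a vanishing fraction of sample sizes on the logarithmic scale.

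**Keywords:** Debiased lasso; Factor model; Generalized linear model; Unmeasured confounder.

## 1. Introduction

The debiased lasso gives confidence intervals for one coefficient of a sparse regression with $p$ covariates and $n$ observations (Zhang and Zhang, 2014; van de Geer et al., 2014; Ning and Liu, 2017). Its theory assumes that no unmeasured variable affects both the covariates and the response.

Several methods remove this assumption when the confounders act through a factor model. Guo et al. (2022) transform the spectrum of the design, and Fan et al. (2024) add estimated factors to a linear regression. Ouyang, Tan and Xu (2023) develop factor adjustment for generalized linear models. They compare it with a *naive method*, the debiased lasso on the observed covariates alone, and report that the latter undercovers in simulations. To our knowledge, the limit distribution of the naive estimator has not been determined. Does the method actually fail in large samples?

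General theory does not decide this. A sparse fit can imitate a confounder by averaging $k$ covariates, with squared error of order $1/k$. The usual bound on the squared prediction error of the lasso is then $(\log p/n)^{1/2}$. Orthogonal scores require $o(n^{-1/2})$ (Chernozhukov et al., 2018). The answer therefore depends on logarithmic factors and needs an exact analysis.

We give such an analysis, for the standard estimator and without sample splitting. There are four conclusions.

1. The studentized estimator is a standard normal variable plus a deterministic bias $B_n$, up to a vanishing error. We give a formula for $B_n$, and show that it is always $O(\sqrt{\log p})$.
2. If many loadings are close to the largest ones, then $B_n\to0$ and the naive estimator attains the oracle variance. This covers bounded i.i.d. loadings and both simulation designs of Ouyang et al. (2023).
3. If $m$ loadings are twice as large as all others, coverage can tend to zero. In our example this happens exactly when $\sqrt n/\log p\ll m\ll\sqrt n$.
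4. For every loading matrix satisfying our basic assumptions, $\sum_n|B_n|/n=O(\sqrt{\log p})$, over a range in which $\sum_n1/n$ can be of order $\log p$.

Section 2 gives the model and discusses related work. Section 3 defines the estimator and a Gaussian model that describes it. Section 4 states the main results, Section 5 works out examples, and Section 6 concludes. Proofs are in the appendices.

## 2. Generalized Linear Models with Hidden Confounding

### 2.1 Problem Setup

We observe $n$ independent copies of $(y,X)$, where $X=(D,Q^\top)^\top\in\mathbb R^p$ and $D$ is the covariate of interest. The confounder $U\in\mathbb R^K$ is unobserved, and $K$ is fixed. Given $(X,U)$, the response has density $\exp\{y\eta-b(\eta)\}$ with respect to a fixed measure, and

$$
\eta=\theta D+v^\top Q+\beta^\top U,\qquad X=W^\top U+E. \tag{1}
$$

The columns $W_1,\dots,W_p\in\mathbb R^K$ of $W$ are the loadings. The target is $\theta$. Write $\gamma=(\theta,v^\top)^\top$, $S=\{1\}\cup\operatorname{supp}(\gamma)$ and $s=|S|$. The null covariates form the set $\mathcal N=\{1,\dots,p\}\setminus S$.

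Put $\varepsilon=y-b'(\eta)$ and $h=b''(\eta)$. Let $(w,\alpha)$ minimize $\mathbb E\{h(D-w^\top Q-\alpha^\top U)^2\}$, and define

$$
\nu=D-w^\top Q-\alpha^\top U,\qquad I=\mathbb E(h\nu^2),\qquad Z_n=(nI)^{-1/2}\sum_{i=1}^n\varepsilon_i\nu_i .
$$

If $U$ were observed, $I$ would be the partial information for $\theta$ and $Z_n$ the standardized efficient score.

### 2.2 Related Results in Existing Literature

The guarantees for adjusted methods require strong confounders. Ouyang et al. (2023) assume *pervasive* loadings, meaning $\lambda_{\min}(WW^\top)\asymp p$, together with $p\gg s\sqrt n\log n$. In the linear model, Guo et al. (2022) require this eigenvalue to dominate $n\log p$, $\sqrt p$ and $p/n$. Wang and Shah (2025) obtain tests in nonlinear models under conditions that include a lower bound of order $p^{5/6}$. Corollary 4 below allows the eigenvalue to be of order $n^{1/2+\epsilon}$ for any polynomial $p$, with no adjustment and no knowledge of $K$. Those papers allow correlated noise and faster growth of $p$, which we do not.

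The closest work on unadjusted regression is Grimmer et al. (2023). They show that naive regression can be asymptotically unbiased when first $n$ and then the number of treatments tend to infinity. Bratsberg et al. (2025) use the bounded $\ell_1$ norm of the induced coefficients to study lasso prediction in factor models. Neither result concerns the debiased lasso at the $n^{-1/2}$ scale. In the terminology of Bradic et al. (2019), both of our nuisance regressions have approximate sparsity index $1/2$. They prove that root-$n$ estimation is impossible in the worst case at that index.

Approximating the lasso by soft thresholding is an idea of Bayati and Montanari (2012) and Javanmard and Montanari (2018), who treat well-conditioned designs. Here the design has diverging eigenvalues, and the bias comes from the null coordinates.

## 3. Estimation Method

Write $\mathbb P_n$ for the sample average. Let $\lambda=L/\sqrt n$, where $L=A\sqrt{\log p}$ and $A$ is any sufficiently large constant.

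*The Naive Estimator:* Compute

$$
\begin{aligned}
\hat\gamma&\in\arg\min_t\ \mathbb P_n\{b(t^\top X)-y\,t^\top X\}+\lambda\|t\|_1,\\
\hat w&\in\arg\min_t\ \tfrac12\mathbb P_n\{b''(\hat\gamma^\top X)(D-t^\top Q)^2\}+\lambda\|t\|_1 .
\end{aligned}
$$

Set $\hat I=\mathbb P_n\{b''(\hat\gamma^\top X)D(D-\hat w^\top Q)\}$ and

$$
\tilde\theta=\hat\gamma_1+\hat I^{-1}\,\mathbb P_n\big[\{y-b'(\hat\gamma^\top X)\}(D-\hat w^\top Q)\big].
$$

This is the one-step estimator of Ning and Liu (2017). The *naive interval* is $\tilde\theta\pm z_*(n\hat I)^{-1/2}$, for a normal quantile $z_*>0$.

*A Gaussian Model for the Null Coefficients:* Put

$$
\bar h=\mathbb Eh,\qquad \tau^2=\mathbb E(h^2\nu^2),\qquad \kappa=\mathbb E\{b'''(\eta)\nu\}.
$$

With $\sigma_j^2=\operatorname{var}(E_j)$, let $\omega_j=\bar h\sigma_j^2$ and $\kappa_j=\kappa\sigma_j^2$. For $j\in\mathcal N$, take mutually independent variables $\xi_j\sim N(0,\omega_j)$ and $\xi_j'\sim N(0,\tau^2\sigma_j^2)$. Let $\operatorname{soft}(t)=\operatorname{sign}(t)(|t|-L)_+$. For $\rho,\rho'\in\mathbb R^K$, define

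$$
\begin{aligned}
T_j&=W_j^\top\rho+\xi_j, & G_j&=\operatorname{soft}(T_j)/\omega_j,\\
T_j'&=W_j^\top\rho'+\xi_j'+\kappa_jG_j, & G_j'&=\operatorname{soft}(T_j')/\omega_j .
\end{aligned}
$$

The variables $G_j$ and $G_j'$ will describe $\sqrt n\,\hat\gamma_j$ and $\sqrt n\,\hat w_j$. From now on, sums over $j$ run over $\mathcal N$.

The two lassos must reproduce the confounder effects $\beta$ and $\alpha$. This leads to the $2K$ equations

$$
n^{-1/2}\sum_jW_j\,\mathbb EG_j=\beta,\qquad n^{-1/2}\sum_jW_j\,\mathbb EG_j'=\alpha . \tag{2}
$$

Define the bias function

$$
B(\rho,\rho')=\frac1{\sqrt{nI}}\sum_j\Big\{\omega_j\,\mathbb E(G_jG_j')-\frac{\kappa_j}2\,\mathbb EG_j^2-\frac{\kappa}{\bar h}\,P(G_jG_j'\ne0)\Big\}. \tag{3}
$$

Under the assumptions below, (2) has a unique solution $(\rho_n,\rho_n')$ by Lemma 10. We set $B_n=B(\rho_n,\rho_n')$.

In the linear model, and in any model with $\theta=0$, we have $\kappa=0$. Only the first term of (3) then remains. It measures the overlap between the covariates that the two lassos use in place of $U$.

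## 4. Theoretical Results

All parameters may depend on $n$, but $K$, $b$ and a constant $M\ge1$ are fixed. The lower bound on $A$ depends only on these three. The constants $c,C>0$ may also depend on $A$, and may change from line to line.

**Assumption 1.**

(a) $U,E_1,\dots,E_p$ are independent and centered, with sub-Gaussian norms at most $M$. The covariance of $U$ is the identity, and $\sigma_j^2\ge1/M$.

(b) $b\in C^4(\mathbb R)$, $b''>0$, and $|b^{(k)}(t)|\le Me^{M|t|}$ for $k=2,3,4$.

(c) $\operatorname{var}(\eta)$, $\|\beta\|_2$ and $\|\alpha\|_2$ are at most $M$.

Part (b) covers linear regression with unit error variance, logistic regression and Poisson regression. In the linear model, or when $\theta=0$, the vector $\alpha$ equals $W_1$.

**Assumption 2.** We have $p\le n^M$ and $\max_{j\le p}\|W_j\|_2\le M$. For every unit vector $a$, at least $\sqrt n/M$ indices satisfy $|a^\top W_j|\ge1/M$.

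For bounded pervasive loadings, the last condition holds with a suitable $M$ whenever $p\ge\sqrt n$. It also allows almost all loadings to be zero.

Call $(\rho,\rho')$ *admissible* if, for a fixed large $C$,

$$
\|\rho\|_2+\|\rho'\|_2\le CL,\qquad \sum_j\mathbb E(|G_j|+|G_j'|)\le C\sqrt n .
$$

Expectations in the Gaussian model are deterministic functions of $(\rho,\rho')$. Our first result evaluates these functions at a random point.

**Proposition 1.** *Suppose Assumptions 1–2 hold and $s\log p=o(\sqrt n)$. Then $\hat I-I=o_p(n^{-1/4})$. There is a random pair $(\hat\rho,\hat\rho')$, admissible with probability tending to one, that solves (2) up to an error $O_p(s\lambda+n^{-1/5})$ and satisfies*

$$
(n\hat I)^{1/2}(\tilde\theta-\theta)=Z_n+B(\hat\rho,\hat\rho')+O_p\big(s\log p/\sqrt n+n^{-1/5}\big).
$$

A slightly stronger sparsity condition makes the bias deterministic.

**Theorem 2 (Exact bias).** *Suppose Assumptions 1–2 hold and $s\log^{5/2}p=o(\sqrt n)$. Then $Z_n\to_dN(0,1)$, $|B_n|\le C\sqrt{\log p}$, and*

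$$
(n\hat I)^{1/2}(\tilde\theta-\theta)=Z_n+B_n+O_p\big\{(s\log^{5/2}p/\sqrt n)^{1/2}+n^{-1/10}\log p\big\}.
$$

*The naive interval therefore has coverage $\Phi(z_*-B_n)-\Phi(-z_*-B_n)+o(1)$. It has asymptotically nominal coverage if and only if $B_n\to0$.*

We next give a sufficient condition that involves only the loadings. Let $q_a(k)$ be the $k$th largest of $|a^\top W_1|,\dots,|a^\top W_p|$.

**Assumption 3.** There are integers $1\le k_n\le m_n\le p$, with $k_n\log p=o(\sqrt n)$ and $m_n/\sqrt n\to\infty$, such that

$$
\sup_{\|a\|_2=1}\{q_a(k_n)-q_a(m_n)\}=o\bigg(\sqrt{\frac{\log(m_n/\sqrt n)}{\log p}}\bigg).
$$

Thus, after discarding a few exceptional loadings, many more than $\sqrt n$ are close to the largest in each direction.

**Theorem 3 (Oracle validity).** *Suppose Assumptions 1–3 hold and $s\log p=o(\sqrt n)$. Then*

$$
(nI)^{1/2}(\tilde\theta-\theta)=Z_n+o_p(1)\to_dN(0,1),
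$$

*and the naive interval has asymptotically nominal coverage.*

The sparsity condition is the usual one for models without confounding. The mechanism is that each selected null coefficient is proportional to the overshoot of a Gaussian score above a threshold. When many covariates compete, the threshold lies far in the tail, where overshoots are small.

**Corollary 4.** *Suppose Assumption 1 holds, $p\le n^M$ and $s\log p=o(\sqrt n)$. The conclusions of Theorem 3 hold in each of the following cases.*

*(a) The nonzero loadings are $p_1\ge n^{1/2+\epsilon}$ i.i.d. draws from a fixed distribution whose support is compact and spans $\mathbb R^K$. The conclusions then hold for almost every sequence of draws.*

*(b) Assumption 2 holds, and every nonzero loading is shared by at least $m_n$ covariates, where $m_n/\sqrt n\to\infty$.*

The last theorem puts no condition on the upper tail of the loadings. Note that $L$ depends on $p$ but not on $n$.

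**Theorem 5 (Failure is rare).** *Fix a distribution of $(y,X,U)$ with $p\ge C$. Suppose that Assumptions 1–2 and the bound $s\le\sqrt n/(2M)$ hold for all $n_1\le n\le n_2$. Then*

$$
\sum_{n_1\le n<n_2}\frac{|B_n|}{n}\le C\sqrt{\log p}.
$$

**Remark 6.** Take any bounded pervasive loadings, with $s$ bounded and Assumption 1 in force. Draw $n$ from $[p^\epsilon,p^2]$ with probability proportional to $1/n$. The average of $|B_n|$ is then $O(1/\sqrt{\log p})$. By Theorem 2, the coverage converges in probability to the nominal level as $p\to\infty$.

## 5. Examples

In this section Assumptions 1–2 hold, $s=o(\sqrt n)$, $K=1$, $\sigma_j=1$ and $|\beta|\ge1/M$.

**Proposition 7 (Equal loadings).** *Suppose $m$ null covariates have loading $1$ and the other null covariates have loading $0$.*

*(a) If $\kappa=0$, then $B_n=\bar hI^{-1/2}\alpha\beta\sqrt n/m$.*

*(b) If $m/\sqrt n\to\infty$, then $B_n=-\{\kappa|\beta|+o(1)\}\{2\bar hI\log(m/\sqrt n)\}^{-1/2}$.*

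Part (a) shows that the condition $m_n/\sqrt n\to\infty$ cannot be removed. Part (b) describes an effect that is absent from linear models: when $\kappa$ is bounded away from zero, the bias vanishes only logarithmically.

**Proposition 8 (A window of failure).** *Suppose $\kappa=0$, $|\alpha|\ge1/M$ and $p/\sqrt n\to\infty$. Let $m\le p/2$ null covariates have loading $1$, where $m\ge1$, and let all other covariates have loading $1/2$. Then*

$$
c\,t_n\le|B_n|\le C\Big(t_n+\frac{\sqrt n}p\Big),\qquad t_n=\min\Big\{\frac{m\log p}{\sqrt n},\frac{\sqrt n}m\Big\}.
$$

Under the sparsity condition of Theorem 2, the naive interval in this example is valid exactly when $t_n\to0$. Its coverage tends to zero exactly when $\sqrt n/\log p\ll m\ll\sqrt n$, whatever the large constant $A$. Taking $m^2\log p\le n\le2m^2\log p$ shows that the order $\sqrt{\log p}$ is sharp in both Theorem 2 and Theorem 5.

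## 6. Discussion

Whether hidden confounding invalidates the debiased lasso is decided by the upper tail of the loadings. Strong, pervasive confounding is not enough to make it fail.

Ouyang et al. (2023) simulate three blocks of equal loadings and also i.i.d. uniform loadings. Corollary 4 covers the first design when $p/\sqrt n\to\infty$, and the second when $p\ge n^{1/2+\epsilon}$. This does not contradict the undercoverage they report. For their first linear design, (3) gives $B_n=6\sqrt n/(p-6)$, which is substantial at their smaller values of $p$. Our remainder bounds are also not small at their sample sizes, and they tune by cross-validation. Our results are asymptotic, and Proposition 7(b) shows that convergence can be slow. Adjustment can therefore remain useful where it is not needed in the limit.

We have assumed independent noise coordinates, polynomial $p$ and a sufficiently large penalty constant. Correlated noise and cross-validated penalties remain open.

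## Appendix A. Preliminaries

Throughout, $n$ and $p$ are large. Assumption 2 gives $\log p\asymp\log n$. Since $s\le\sqrt n/(2M)$, at least $\sqrt n/(2M)$ of the indices in that assumption lie in $\mathcal N$.

*Moments.* Let $F=(E^\top,U^\top)^\top$. Every form $u^\top F$ has sub-Gaussian norm at most $C\|u\|_2$ and variance at least $c\|u\|_2^2$. The index $\eta$ is such a form with bounded variance. Hence $b^{(k)}(\eta)$ has bounded moments of every order for $k=2,3,4$. The same is true of $\varepsilon$, because $\log\mathbb E(e^{t\varepsilon}\mid\eta)\le t^2Me^{M(|\eta|+1)}$ for $|t|\le1$.

Define

$$
H=\mathbb E(hFF^\top),\qquad H'=\mathbb E\{b'''(\eta)\nu FF^\top\}.
$$

The eigenvalues of $H$ lie in $[c,C]$. For the lower bound, restrict the expectation to $\{|\eta|\le C\}$ and apply Cauchy–Schwarz on the complement.

The variables $(Q,U)$ span the same space as $F_2,\dots,F_{p+K}$. Therefore $I=1/(H^{-1})_{11}$, $\nu=I(H^{-1}e_1)^\top F$ and $\mathbb E(h\nu F)=Ie_1$. It follows that $I,\bar h,\tau\asymp1$, and that $\kappa$ and $\|H'\|$ are bounded.

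For $j\in\mathcal N$, the variable $E_j$ is independent of $y$ and of the other coordinates of $F$, jointly. Thus row $j$ of $H$ is $\omega_je_j^\top$. Consequently $\nu$ does not involve $E_j$, $w_j=0$, and row $j$ of $H'$ is $\kappa_je_j^\top$. Here and below, $w$ and $\hat w$ are padded with a zero first coordinate.

*Gaussian tails.* We take $A$ large enough that

$$
\mathbb E\big\{(L+|\xi_j|+|\xi_j'|)^2;\ |\xi_j|+|\xi_j'|>L/4\big\}\le p^{-2}. \tag{A1}
$$

Let $T\sim N(t,\varsigma^2)$ with $\varsigma\asymp1$, and let $Y=|\operatorname{soft}(T)|$. Call $x=L-|t|$ the *margin*. With $\bar\Phi=1-\Phi$,

$$
P(|T|>L+u)=\bar\Phi\{(x+u)/\varsigma\}+\bar\Phi\{(x+2|t|+u)/\varsigma\}\qquad(u\ge-L).
$$

The standard normal hazard rate at $u$ lies between $u$ and $1+u_+$. Integrating it gives

$$
\mathbb EY\ge ce^{-Cx_+^2},\qquad P(Y>0)\le CL\,\mathbb EY,\qquad P(|T|>L-2)\le e^{CL}P(|T|>L+2). \tag{A2}
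$$

For $x\ge1$, $u\ge0$ and $k=1,2$, it also gives

$$
P(Y>0)\le2e^{-cx^2},\qquad P(Y>u\mid Y>0)\le e^{-c(xu+u^2)},\qquad \mathbb EY^k\asymp x^{-k}P(Y>0). \tag{A3}
$$

*The Gaussian model.* Write $\|G\|_\omega^2=\sum_j\omega_j\mathbb EG_j^2$. Define $\bar G_j=\operatorname{soft}(W_j^\top\rho'+\xi_j')/\omega_j$, so that $|G_j'-\bar G_j|\le C|G_j|$. The margins of $G_j$ and $\bar G_j$ are $x_j=L-|W_j^\top\rho|$ and $x_j'=L-|W_j^\top\rho'|$.

At an admissible pair, $|G_j|+|G_j'|\le C(L+|\xi_j|+|\xi_j'|)$. Hence (A1) yields

$$
\|G\|_\omega^2+\|G'\|_\omega^2\le CL\sqrt n. \tag{A4}
$$

Gaussian integration by parts gives $\mathbb E(\xi_jG_j')=(\kappa/\bar h)P(G_jG_j'\ne0)$, and independence gives $\mathbb E(\xi_j'G_j)=0$. Therefore

$$
B=(nI)^{-1/2}\sum_j\mathbb E\Psi_j,\qquad \Psi_j=\omega_jG_jG_j'-\tfrac12\kappa_jG_j^2-\xi_jG_j'-\xi_j'G_j. \tag{A5}
$$

We use two deterministic lemmas. All lemmas are proved in Appendix G.

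**Lemma 9.** *If $x_j,x_j'\ge1$, then*

$$
\mathbb E\{1+|G_jG_j'|;\ G_jG_j'\ne0\}\le Ce^{-c(x_j')^2}P(G_j\ne0). \tag{A6}
$$

*For all $(\rho,\rho')$, we have $|B|\le Cn^{-1/2}(\|G\|_\omega^2+\|\bar G\|_\omega^2)$. The same bound holds with $G'$ in place of $\bar G$.*

**Lemma 10.** *The system (2) has a unique solution, and this solution is admissible. The equation $n^{-1/2}\sum_jW_j\mathbb E\bar G_j=\alpha$ also has a unique solution $\bar\rho_n$, and $\|\bar\rho_n\|_2\le CL$.*

## Appendix B. Proof of Theorem 2

Lyapunov's theorem gives $Z_n\to_dN(0,1)$. Lemmas 9–10 and (A4) give $|B_n|\le CL$.

Let $(\tilde\rho,\tilde\rho')$ be any admissible pair that solves (2) up to an error $\zeta$. Write $\tilde G,\tilde G'$ for its variables, and $G,G'$ for those at $(\rho_n,\rho_n')$. Soft thresholding satisfies

$$
\{\operatorname{soft}(t)-\operatorname{soft}(t')\}^2\le(t-t')\{\operatorname{soft}(t)-\operatorname{soft}(t')\}. \tag{A7}
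$$

Taking expectations and summing gives

$$
\|G-\tilde G\|_\omega^2\le(\rho_n-\tilde\rho)^\top\sum_jW_j\mathbb E(G_j-\tilde G_j)\le CL\sqrt n\,\zeta .
$$

In the same way,

$$
\|G'-\tilde G'\|_\omega^2\le CL\sqrt n\,\zeta+C\|G-\tilde G\|_\omega\|G'-\tilde G'\|_\omega ,
$$

so $\|G'-\tilde G'\|_\omega^2\le CL\sqrt n\,\zeta$ as well.

By (A4) and Cauchy–Schwarz, the two quadratic terms in (A5) change $B$ by at most $CL\sqrt\zeta$. For the third term, apply (A2) conditionally on $\xi_j$ and use (A1):

$$
\sum_j\mathbb E(\xi_j^2;\ G_j'\ne0)\le1+CL^3\sum_j\mathbb E|G_j'|\le CL^3\sqrt n .
$$

The same bound holds for $\tilde G'$. By Cauchy–Schwarz, the third term changes $B$ by at most $CL^2\sqrt\zeta$. The fourth term has mean zero.

Thus $|B(\tilde\rho,\tilde\rho')-B_n|\le CL^2\sqrt\zeta$. Applying this to the pair in Proposition 1 proves the theorem. ∎

## Appendix C. Proofs of Theorem 3 and Corollary 4

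*Theorem 3.* By Proposition 1, it suffices to show that $B\to0$ uniformly over admissible pairs. Put $x_*=c_0\{\log(m_n/\sqrt n)\}^{1/2}$ for a small constant $c_0$, so that $x_*\to\infty$.

By admissibility and (A2), the number of $j\in\mathcal N$ with $x_j\le2x_*$ is at most

$$
C\sqrt n\,e^{Cx_*^2}\le C\sqrt n\,(m_n/\sqrt n)^{1/2}=o(m_n).
$$

Also $s=o(m_n)$. Hence the $m_n$th largest of $|W_1^\top\rho|,\dots,|W_p^\top\rho|$ is below $L-2x_*$.

Since $\|\rho\|_2\le CL$, Assumption 3 shows that the $k_n$th largest exceeds the $m_n$th largest by $o(x_*)$. Thus $x_j\ge x_*$ for all but $k_n$ indices. For these indices, (A3) gives $\mathbb EG_j^2\le C\mathbb E|G_j|/x_*$. For the exceptional ones, $\mathbb EG_j^2\le CL^2$. Therefore

$$
n^{-1/2}\|G\|_\omega^2\le C/x_*+Ck_nL^2/\sqrt n\to0 .
$$

Admissibility also gives $\sum_j\mathbb E|\bar G_j|\le C\sqrt n$, so the same argument applies to $\bar G$. Lemma 9 completes the proof. ∎

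*Corollary 4.* In (b), take $k_n=1$. The difference in Assumption 3 is then zero.

In (a), take $k_n=1$ and $m_n=\lceil n^{1/2+\epsilon/2}\rceil=o(p_1)$. Let $q_a^*$ be the maximum of $|a^\top t|$ over the support. It is bounded away from zero over unit vectors $a$.

Fix $\zeta>0$, and cover the support by finitely many balls of radius $\zeta$ centered in it. By the strong law, each ball eventually contains $m_n$ loadings. Then, for every unit vector $a$,

$$
q_a^*-2\zeta\le q_a(m_n)\le q_a(1)\le q_a^* .
$$

Since $\zeta$ is arbitrary and $\log(m_n/\sqrt n)\asymp\log p$, Assumptions 2 and 3 hold for a suitable $M$. ∎

## Appendix D. Proof of Theorem 5

Define

$$
\Gamma_n=\max_\rho\Big\{\beta^\top\rho-\frac{\|G(\rho)\|_\omega^2}{2\sqrt n}\Big\},\qquad R_n=n^{-1/2}\|G(\rho_n)\|_\omega^2 .
$$

The objective is concave, and its first-order condition is the first equation of (2). So the maximizer is $\rho_n$. Using $\rho_n$ as a candidate at sample size $n+1$ gives

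$$
\Gamma_{n+1}-\Gamma_n\ge\frac12\Big(1-\sqrt{\frac n{n+1}}\Big)R_n\ge\frac{R_n}{8n}.
$$

Taking $\rho=0$ and using (A1) gives $\Gamma_{n_1}\ge-C$. Lemma 10 gives $\Gamma_{n_2}\le\beta^\top\rho_{n_2}\le CL$. Telescoping now yields $\sum_nR_n/n\le CL$.

The same argument, with $\alpha$ and $\bar G$, gives $\sum_n\bar R_n/n\le CL$ for $\bar R_n=n^{-1/2}\|\bar G(\bar\rho_n)\|_\omega^2$.

It remains to compare $G'=G'(\rho_n,\rho_n')$ with $\bar G=\bar G(\bar\rho_n)$. Their defining equations give $\sum_jW_j\mathbb E(G_j'-\bar G_j)=0$. Hence (A7) implies

$$
\|G'-\bar G\|_\omega^2\le\sum_j\kappa_j\mathbb E\{G_j(G_j'-\bar G_j)\},
$$

and so $\|G'-\bar G\|_\omega\le C\|G\|_\omega$. By Lemma 9, $|B_n|\le C(R_n+\bar R_n)$. ∎

## Appendix E. Proofs of Propositions 7 and 8

When $\kappa=0$, the variables $G_j$ and $G_j'$ are independent, and

$$
B_n=\bar h(nI)^{-1/2}\sum_j\mathbb EG_j\,\mathbb EG_j'. \tag{A8}
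$$

*Proposition 7.* On coordinates with loading one, (2) gives $\mathbb EG_j=\sqrt n\beta/m$ and $\mathbb EG_j'=\sqrt n\alpha/m$. On the others, $\mathbb EG_j=0$. This proves (a).

For (b), coordinates with zero loading contribute $O(1/p)$ by (A1). Consider a coordinate with loading one, and put $\ell=\log(m/\sqrt n)$. The sign of $\rho_n$ is that of $\beta$. By (A1), the part of $G_j$ with the opposite sign has first two moments $O(p^{-2})$. Mills' ratio and $|\mathbb EG_j|=|\beta|e^{-\ell}$ then give

$$
x_j\sim(2\bar h\ell)^{1/2},\qquad \mathbb EG_j^2\sim2|\mathbb EG_j|/x_j .
$$

The middle term of (3) therefore gives the stated expression.

Admissibility gives $\mathbb E|\bar G_j|\le Ce^{-\ell}$, so $x_j'\ge c\sqrt\ell$ by (A2). By (A3) and (A6), the other two terms of (3) contribute $O(\sqrt\ell\,e^{-c\ell})=o(\ell^{-1/2})$. ∎

*Proposition 8.* By symmetry, take $\alpha,\beta>0$. The function $\phi(t)=\mathbb E\operatorname{soft}(t+\xi_j)/\bar h$ is odd and increasing. With $m'=|\mathcal N|-m\asymp p$, the first equation of (2) reads

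$$
m\,\phi(\rho_n)+\tfrac12m'\,\phi(\rho_n/2)=\sqrt n\,\beta .
$$

Thus $0<\phi(\rho_n/2)\le C\sqrt n/p$. By admissibility, also $\phi(\rho_n)\le C\min(\sqrt n/m,L)$.

If the first term on the left is at least $\sqrt n\beta/2$, then $\phi(\rho_n)\ge c\sqrt n/m$. Otherwise $\phi(\rho_n/2)\ge c\sqrt n/p$, whereas $\phi(3L/4)\le Cp^{-2}$ by (A1). In that case $\rho_n>3L/2$, and $\phi(\rho_n)\ge(\rho_n-L)/\bar h\ge cL$.

Hence $\phi(\rho_n)\asymp\min(\sqrt n/m,L)$. The same bounds hold for the means of $G_j'$. Substitution in (A8) completes the proof. ∎

## Appendix F. Proof of Proposition 1

Inequalities in this appendix hold with probability tending to one. We write $Y\prec a$, or $Y=O_\prec(a)$, if $P(|Y|\le n^\epsilon a)\to1$ for every $\epsilon>0$. For a family of variables, the inequality must hold simultaneously over the family.

Define $\|u\|_*=\|u\|_2+n^{-1/4}\|u\|_1$. Call a vector $d$ *negligible* if $\sup_{\|u\|_*\le1}|u^\top d|\prec n^{-1/2}$. This holds if $\|d\|_2\prec n^{-1/2}$ or if $\|d\|_\infty\prec n^{-3/4}$. Put

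$$
z=\mathbb P_n(\varepsilon F),\qquad z'=\mathbb P_n(h\nu F)-Ie_1 .
$$

We need three more lemmas.

**Lemma 11.** *Uniformly over $\|u\|_*,\|u'\|_*\le1$, and for $f=h$ or $f=b'''(\eta)\nu$,*

$$
\mathbb P_n(u^\top F)^4\prec1,\qquad(\mathbb P_n-\mathbb E)\{f\,(u^\top F)(u'^\top F)\}\prec n^{-1/4}.
$$

**Lemma 12.** *We have $\|z\|_\infty,\|z'\|_\infty\le\lambda/2$. On an enlarged probability space, the Gaussian variables of Section 3 can be chosen so that*

$$
\max_{j\in\mathcal N}\big(|\sqrt nz_j-\xi_j|+|\sqrt nz_j'-\xi_j'|\big)\prec n^{-1/2}.
$$

**Lemma 13.** *The following hold uniformly over $\|\rho\|_2+\|\rho'\|_2\le CL$.*

*(a) $\#\{j:|T_j|>L-1\}\prec1+\sum_j|G_j|$, and likewise for $T_j'$ and $G_j'$.*

*(b) Put $\mu=\sum_j\mathbb E(|G_j|+|G_j'|)$. If $f_j$ is $|G_j|+|G_j'|$, $W_jG_j$, $W_jG_j'$ or $\Psi_j$, then $\sum_j(f_j-\mathbb Ef_j)\prec(1+\mu)^{1/2}$.*

### F.1 Taylor Expansions

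Let

$$
\mathcal C=\{\delta\in\mathbb R^{p+K}:\|\delta\|_1\le(\log n)^{1/4},\ \|\delta\|_2\le n^{-1/4}\log n\}.
$$

For $\delta,\delta'\in\mathcal C$, write $\Delta=\delta^\top F$ and $\Delta'=\delta'^\top F$. Uniformly on $\mathcal C$, we have $\|\delta\|_*\prec n^{-1/4}$ and $\max_i(|\eta_i|+|\Delta_i|)\le C(\log n)^{3/4}$. The derivatives of $b$ in the Taylor remainders are therefore $O_\prec(1)$, as is $\max_i|\nu_i|$.

By Lemma 11 and Hölder's inequality, the sample average of a product of three absolute linear forms is $\prec$ the product of their $\|\cdot\|_*$ norms. Lemma 11 also replaces empirical quadratic forms by their expectations. Uniformly on $\mathcal C$, we obtain

$$
\mathbb P_n\{b(\eta+\Delta)-b(\eta)-y\Delta\}=\tfrac12\delta^\top H\delta-z^\top\delta+O_\prec(n^{-3/4}), \tag{A9}
$$

$$
\mathbb P_n\{b''(\eta+\Delta)(\tfrac12\Delta'^2-\nu\Delta')\}=\tfrac12\delta'^\top H\delta'-(Ie_1+z'+H'\delta)^\top\delta'+O_\prec(n^{-3/4}), \tag{A10}
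$$

$$
g:=\mathbb P_n[\{y-b'(\eta+\Delta)\}F]=z-H\delta+d, \tag{A11}
$$

$$
g':=\mathbb P_n\{b''(\eta+\Delta)(\nu-\Delta')F\}=Ie_1+z'+H'\delta-H\delta'+d', \tag{A12}
$$

where $d$ and $d'$ are negligible. Similarly,

$$
\begin{aligned}
\mathbb P_n[\{y-b'(\eta+\Delta)\}(\nu-\Delta')]={}&\mathbb P_n(\varepsilon\nu)-I\delta_1-z'^\top\delta-z^\top\delta'\\
&+\delta^\top H\delta'-\tfrac12\delta^\top H'\delta+O_\prec(n^{-3/4}).
\end{aligned} \tag{A13}
$$

We apply these expansions to the error vectors

$$
\delta=\big(\hat\gamma-\gamma,\ W(\hat\gamma-\gamma)-\beta\big),\qquad \delta'=\big(\hat w-w,\ W(\hat w-w)-\alpha\big).
$$

They satisfy $\hat\gamma^\top X=\eta+\Delta$ and $D-\hat w^\top X=\nu-\Delta'$. Let $V=\{1,\dots,p+K\}\setminus\mathcal N$, so that $|V|=s+K$.

### F.2 Initial Bounds

Every unit vector $a\in\mathbb R^K$ has a representation

$$
a=\sum_ju_jW_j,\qquad\|u\|_1\le C,\qquad\|u\|_\infty\le Cn^{-1/2}. \tag{A14}
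$$

Indeed, the convex set $\{\sum_ju_jW_j:\|u\|_1\le1,\ \|u\|_\infty\le2M/\sqrt n\}$ has support function at least $1/M$ in every direction. It therefore contains the ball of radius $1/M$.

We first show that

$$
\|\delta\|_1+\|\delta'\|_1\le C,\qquad\|\delta\|_2^2+\|\delta'\|_2^2\le C\lambda. \tag{A15}
$$

Consider a candidate $\check\gamma$ with error vector $\check\delta\in\mathcal C$. Up to an additive constant, its lasso objective is the left side of (A9) plus $\lambda(\|\check\gamma\|_1-\|\gamma\|_1)$. This penalty is at least $\lambda\|\check\delta\|_1-2\lambda\sqrt{s+K}\,\|\check\delta\|_2$. Since $\|z\|_\infty\le\lambda/2$ and $s\lambda\to0$, the objective is at least

$$
c\|\check\delta\|_2^2+\tfrac12\lambda\|\check\delta\|_1-C\lambda .
$$

By (A14), there is a candidate $\gamma+u$ with $Wu=\beta$ whose error vector lies in $\mathcal C$ and whose objective is at most $C\lambda$. By convexity, the objective is at most $C\lambda$ on the segment from this candidate to $\hat\gamma$. While the error vector along this segment lies in $\mathcal C$, it obeys the bounds in (A15). It therefore never reaches the boundary of $\mathcal C$, which proves the claim for $\delta$.

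For $\delta'$, repeat the argument with (A10). Here $\check\delta_1'=0$, and the extra term satisfies $|\delta^\top H'\check\delta'|\le C\sqrt\lambda\,\|\check\delta'\|_2$. It is absorbed by the quadratic term and $C\lambda$. This proves (A15).

Let $r$ and $r'$ be the last $K$ coordinates of $g$ and $g'$. The optimality conditions for the two lassos are

$$
g_j+W_j^\top r\in\lambda\,\partial|\hat\gamma_j|\quad(1\le j\le p),\qquad g_j'+W_j^\top r'\in\lambda\,\partial|\hat w_j|\quad(2\le j\le p). \tag{A16}
$$

Apply (A14) in the direction of $r$. By (A11), (A16) and the form of the null rows of $H$,

$$
\|r\|_2\le\lambda\|u\|_1+|u^\top g|\le C\lambda+C\|u\|_\infty\|\delta\|_1+O_\prec(n^{-3/4})\le C\lambda .
$$

Likewise $\|r'\|_2\le C\lambda$. Hence all coordinates of $g$, and all but the first of $g'$, are at most $C\lambda$ in absolute value.

Multiply (A11) by $\delta_V$, and then (A12) by $\delta_V'$, recalling that $\delta_1'=0$. This gives $\|\delta_V\|_2+\|\delta_V'\|_2\le C\sqrt s\,\lambda+O_\prec(n^{-1/2})$. Therefore

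$$
\|\delta_V\|_2^2+\|\delta_V'\|_2^2+\lambda\|\delta_V\|_1+\lambda\|\delta_V'\|_1\le Cs\lambda^2+O_\prec(n^{-1}). \tag{A17}
$$

Since $\hat I=g_1'+W_1^\top r'$, equation (A12) also gives

$$
|\hat I-I|\le C\sqrt s\,\lambda+O_\prec(n^{-1/2})=o_p(n^{-1/4}). \tag{A18}
$$

### F.3 The Null Coefficients

Set $\hat\rho=\sqrt n\,r$ and $\hat\rho'=\sqrt n\,r'$. Evaluate the Gaussian model at this pair, using the coupling of Lemma 12. Put $\delta_j^\circ=n^{-1/2}G_j$. By (A11) and (A16), for $j\in\mathcal N$,

$$
n^{-1/2}T_j+\tilde d_j-\omega_j\delta_j\in\lambda\,\partial|\delta_j|,\qquad n^{-1/2}T_j-\omega_j\delta_j^\circ\in\lambda\,\partial|\delta_j^\circ|,
$$

where $\tilde d$ is negligible.

Let $u=\delta_{\mathcal N}-\delta^\circ$ and $J=\{j:|T_j|>L-1\}$. Subtract the two inclusions and multiply by $u_j$. The subgradient term is nonnegative by monotonicity. For $j\notin J$ we have $\delta_j^\circ=0$, and this term is at least $n^{-1/2}|u_j|$. Summing gives

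$$
c\|u\|_2^2+n^{-1/2}\|u_{J^c}\|_1\le\tilde d^\top u\prec n^{-1/2}\big\{(1+n^{-1/4}|J|^{1/2})\|u\|_2+n^{-1/4}\|u_{J^c}\|_1\big\}.
$$

Put $\Lambda=1+\|\delta^\circ\|_1$. Lemma 13(a) gives $|J|\prec\sqrt n\,\Lambda$. Absorbing the last term into the left side, we find

$$
\|u\|_2^2+n^{-1/2}\|u_{J^c}\|_1\prec\Lambda/n,\qquad \|u\|_1\le|J|^{1/2}\|u\|_2+\|u_{J^c}\|_1\prec n^{-1/4}\Lambda .
$$

But $\Lambda\le1+\|\delta\|_1+\|u\|_1$, so (A15) implies $\Lambda\le C$. Hence

$$
\|\delta_{\mathcal N}-n^{-1/2}G\|_2\prec n^{-1/2},\qquad\|\delta_{\mathcal N}-n^{-1/2}G\|_1\prec n^{-1/4}. \tag{A19}
$$

By (A12), the second lasso satisfies the same inclusions with $T_j'$ in place of $T_j$ and with the additional error vector $(\kappa_ju_j)_j$. That vector is negligible by (A19). The same argument therefore proves (A19) for $\delta'$ and $G'$.

It follows that $\sum_j(|G_j|+|G_j'|)\le C\sqrt n$. Lemma 13(b) then gives $\mu\le C\sqrt n$. So $(\hat\rho,\hat\rho')$ is admissible, and all fluctuations in Lemma 13(b) are $O_\prec(n^{1/4})$ at this pair.

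### F.4 Conclusion

The definition of $\delta$ gives $\|\sum_jW_j\delta_j-\beta\|_2\le C\|\delta_V\|_1$, and similarly for $\delta'$ and $\alpha$. By (A17), (A19) and Lemma 13(b), the pair solves (2) up to an error $Cs\lambda+O_\prec(n^{-1/4})$.

Finally, $\hat I(\tilde\theta-\theta)$ equals $\hat I\delta_1$ plus the left side of (A13). The matrices $H$ and $H'$ are block diagonal with respect to $V$ and $\mathcal N$. By (A17)–(A18), the term $(\hat I-I)\delta_1$ and the remaining terms from $V$ total at most $Cs\lambda^2+O_\prec(n^{-1})$.

By (A15), (A19) and Lemma 12, the terms from $\mathcal N$ equal $n^{-1}\sum_j\Psi_j+O_\prec(n^{-3/4})$. Lemma 13(b) and (A5) now give

$$
\sqrt n\,\hat I(\tilde\theta-\theta)=\sqrt I\,\{Z_n+B(\hat\rho,\hat\rho')\}+O_p(\sqrt n\,s\lambda^2)+O_\prec(n^{-1/4}).
$$

Divide by $\hat I^{1/2}$. Since $|B(\hat\rho,\hat\rho')|\le CL$ by Lemma 9 and (A4), the proposition follows from (A18). ∎

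## Appendix G. Proofs of Lemmas

### G.1 Proof of Lemma 9

Suppose $x_j,x_j'\ge1$. Conditionally on $G_j\ne0$, both $G_j$ and $\xi_j'$ have bounded sub-Gaussian norms, by (A3) and independence. Moreover, $|G_j'|\le C(|\xi_j'|+|G_j|)$, and $G_j'\ne0$ requires $|\xi_j'|+|\kappa_jG_j|>x_j'$. Cauchy–Schwarz gives (A6).

For the bound on $B$, it suffices to show that

$$
P(G_jG_j'\ne0)\le C\,\mathbb E(G_j^2+\bar G_j^2).
$$

If either margin is below one, the right side is bounded below by (A2). Otherwise fix a large constant $C_1$ and consider two cases.

- If $x_j\le C_1x_j'$, then (A6) and (A3) bound the left side by $Cx_j^{-2}P(G_j\ne0)\le C\mathbb EG_j^2$.
- If $x_j>C_1x_j'$, then (A2) and (A3) bound it by $2\exp\{-cC_1^2(x_j')^2\}\le C\mathbb E\bar G_j^2$.

The last assertion follows from $|G_j'-\bar G_j|\le C|G_j|$. ∎

### G.2 Proof of Lemma 10

The first equation of (2) is the first-order condition for minimizing $\frac12\|G\|_\omega^2-\sqrt n\,\beta^\top\rho$. The Hessian $\sum_jW_jW_j^\top P(G_j\ne0)/\omega_j$ is positive definite. By Jensen's inequality and Assumption 2,

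$$
\|G\|_\omega^2\ge c\sqrt n\,(\|\rho\|_2/M-L)_+^2. \tag{A20}
$$

So there is a unique minimizer $\rho_n$.

We have $\omega_jG_j^2+L|G_j|=T_jG_j$. By (A1), $\sum_j\mathbb E|\xi_jG_j|\le(L/4)\sum_j\mathbb E|G_j|+C\|G\|_\omega$. Summing the identity and using (2) therefore gives

$$
\|G\|_\omega^2+L\sum_j\mathbb E|G_j|\le C(1+\sqrt n\,\|\rho_n\|_2).
$$

Together with (A20), this forces $\|\rho_n\|_2\le CL$. The left side is then at most $CL\sqrt n$. The proof for $\bar\rho_n$ is identical.

With $\rho=\rho_n$ fixed, apply the same argument to $G'$ as a function of $\rho'$. The bound (A20) holds for $\bar G$, and hence for $G'$ after subtracting $CL\sqrt n$. The identity gains the term

$$
\sum_j\kappa_j\mathbb E(G_jG_j')\le\tfrac14\|G'\|_\omega^2+CL\sqrt n .
$$

We obtain a unique $\rho_n'$, with $\|\rho_n'\|_2\le CL$ and $\sum_j\mathbb E|G_j'|\le C\sqrt n$. ∎

### G.3 Proof of Lemma 11

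Let $k=\lceil\sqrt n\rceil$. We use the standard decomposition that sorts the coordinates of $u$ by magnitude into blocks of size $k$. The Euclidean norms of the blocks sum to at most $\|u\|_*$, so it suffices to treat $k$-sparse unit vectors. Up to a constant factor, we may restrict further to $1/4$-nets on their supports. These contain at most $\exp(Ck\log n)$ points in total.

For a fixed unit vector, put $t_i=u^\top F_i$. Sub-Gaussianity gives $\mathbb E\exp\{ct_i^21(|t_i|>\log n)\}\le1+1/n$. Markov's inequality and a union bound give $\sum_it_i^21(|t_i|>\log n)\le Ck\log n$ throughout the net. Thus

$$
\sum_it_i^4\le n\log^4n+(Ck\log n)^2\prec n .
$$

For the second claim, truncate $f$ at $n^\epsilon$. With probability tending to one this changes no observation, and it changes the expectations by $O(1/n)$. Bernstein's inequality and a union bound then give a deviation of at most $Cn^\epsilon(k\log n/n)^{1/2}$. ∎

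### G.4 Proof of Lemma 12

The summands of $z$ and $z'$ are centered and have bounded moments of every order. Truncation at $n^{1/4}$ and Bernstein's inequality bound both maximum norms by $C_0(\log p/n)^{1/2}$, where $C_0$ does not depend on $A$. Take $A\ge2C_0$.

We use the following coupling, due to Zaitsev (1987) and stated in this form by Berthet and Mason (2006). Let $Y_1,\dots,Y_n$ be independent centered vectors in $\mathbb R^2$ with $\|Y_i\|_2\le R$. For each $t>0$, their sum can be coupled with a centered Gaussian vector $Y^*$ of the same covariance so that

$$
P\Big(\Big\|\sum_iY_i-Y^*\Big\|_2>t\Big)\le Ce^{-ct/R},
$$

with absolute constants $c$ and $C$.

Condition on the vectors $\psi_i=(\varepsilon_i,h_i\nu_i)^\top$. The sums $\sqrt n(z_j,z_j')^\top=n^{-1/2}\sum_i\psi_iE_{ij}$ are then independent over $j\in\mathcal N$. Truncate $E_{ij}$ at $\log n$ and recenter it. This changes the sums by $O_\prec(1/n)$, and the new variances satisfy $\tilde\sigma_j^2=\sigma_j^2+O(1/n)$.

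Apply the coupling independently for each $j$, with

$$
R=2n^{-1/2}(\log n)\max_i\|\psi_i\|_2\prec n^{-1/2},\qquad t=R\log^2n .
$$

The resulting Gaussian vectors can be written as $\tilde\sigma_j(\mathbb P_n\psi\psi^\top)^{1/2}\chi_j$. Here the $\chi_j$ are independent standard normal vectors, independent of the $\psi_i$.

Finally, $\mathbb P_n\psi\psi^\top=\operatorname{diag}(\bar h,\tau^2)+O_\prec(n^{-1/2})$. The choice $(\xi_j,\xi_j')^\top=\sigma_j\operatorname{diag}(\bar h,\tau^2)^{1/2}\chi_j$ proves the claim. ∎

### G.5 Proof of Lemma 13

Take a grid of mesh $p^{-2}$ in the parameter set. It has polynomially many points. At each point, the variables are independent over $j$.

(a) By Chernoff's inequality, a sum $Y$ of independent indicators satisfies

$$
\mathbb EY/2-\log^2n\le Y\le2\mathbb EY+\log^2n,
$$

except with probability smaller than any power of $1/n$. Combine this with the last inequality of (A2), noting that $e^{CL}=n^{o(1)}$. Throughout the grid,

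$$
\#\{j:|T_j|>L-2\}\prec1+\#\{j:|T_j|>L+2\}.
$$

Moving to the nearest grid point changes each $T_j$ by less than one. Also $\#\{j:|T_j|>L+1\}\le C\sum_j|G_j|$. This proves the claim for $T_j$. For $T_j'$, apply (A2) conditionally on $\xi_j$ and argue in the same way.

(b) Multiply $f_j$ by the indicator of $\{|\xi_j|+|\xi_j'|\le\log n\}$. With probability tending to one, all these indicators equal one. The sum of the expectations changes by $o(1)$.

The truncated variables are bounded by $C\log n\,(|G_j|+|G_j'|)$ and by $C\log^2n$. Their variances therefore sum to at most $C\mu\log^3n$, and Bernstein's inequality gives the claim on the grid. The truncated variables are $C\log n$-Lipschitz in $(\rho,\rho')$, and $\mu$ is $Cp$-Lipschitz. The claim thus extends to the whole parameter set. ∎

## References

Bayati, M. and Montanari, A. (2012). The LASSO risk for Gaussian matrices. *IEEE Transactions on Information Theory* 58.

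Berthet, P. and Mason, D. M. (2006). Revisiting two strong approximation results of Dudley and Philipp. In *High Dimensional Probability*, IMS Lecture Notes–Monograph Series 51.

Bradic, J., Chernozhukov, V., Newey, W. K. and Zhu, Y. (2019). Minimax semiparametric learning with approximate sparsity. arXiv:1912.12213.

Bratsberg, A., Thoresen, M. and Goeman, J. J. (2025). Bad estimation, good prediction: the Lasso in dense regimes. arXiv:2502.07959.

Chernozhukov, V., Chetverikov, D., Demirer, M., Duflo, E., Hansen, C., Newey, W. and Robins, J. (2018). Double/debiased machine learning for treatment and structural parameters. *Econometrics Journal* 21.

Fan, J., Lou, Z. and Yu, M. (2024). Are latent factor regression and sparse regression adequate? *Journal of the American Statistical Association* 119.

Grimmer, J., Knox, D. and Stewart, B. M. (2023). Naive regression requires weaker assumptions than factor models to adjust for multiple cause confounding. *Journal of Machine Learning Research* 24.

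Guo, Z., Ćevid, D. and Bühlmann, P. (2022). Doubly debiased lasso: high-dimensional inference under hidden confounding. *Annals of Statistics* 50.

Javanmard, A. and Montanari, A. (2018). Debiasing the lasso: optimal sample size for Gaussian designs. *Annals of Statistics* 46.

Ning, Y. and Liu, H. (2017). A general theory of hypothesis tests and confidence regions for sparse high dimensional models. *Annals of Statistics* 45.

Ouyang, J., Tan, K. M. and Xu, G. (2023). High-dimensional inference for generalized linear models with hidden confounding. *Journal of Machine Learning Research* 24.

van de Geer, S., Bühlmann, P., Ritov, Y. and Dezeure, R. (2014). On asymptotically optimal confidence regions and tests for high-dimensional models. *Annals of Statistics* 42.

Wang, Y. and Shah, R. D. (2025). Latent confounding in high-dimensional nonlinear models. arXiv:2508.06274.

Zaitsev, A. Yu. (1987). On the Gaussian approximation of convolutions under multidimensional analogues of S. N. Bernstein's inequality conditions. *Probability Theory and Related Fields* 74.

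Zhang, C.-H. and Zhang, S. S. (2014). Confidence intervals for low dimensional parameters in high dimensional linear models. *Journal of the Royal Statistical Society, Series B* 76.
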